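# Optimal Abstract Strategies Without a Trunk

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal abstract strategy is one that loses least, among all strategies an abstraction can express, to an opponent who plays the full game. The CFR-BR algorithm converges to such a strategy, but its iteration bound, time and memory all grow with the unabstracted game. We remove this dependence on the number of chance outcomes for games, such as poker, in which chance can be sampled in a fixed number of stages. For an abstraction with $n$ sequences, our algorithm finds a strategy within $\epsilon$ of optimal in polynomial time, using $\tilde O(\min\{n^{3/2}/\epsilon^2,\ n/\epsilon^{12/5}\})$ samples of chance. The notation hides logarithms and a polynomial in the size of the betting tree. Every algorithm needs $\Omega(n/\epsilon^2)$ samples, so the first bound has the optimal exponent of $\epsilon$ and the second has the optimal exponent of $n$.

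## Introduction

Large extensive-form games owe much of their size to chance. A poker game has a modest betting tree, repeated once for every way of dealing the cards. Abstraction makes a strategy small enough to store by merging deals into buckets. However, an equilibrium of the abstract game can be far more exploitable than other strategies that use the same buckets (Waugh et al. 2009).

Johanson et al. (2012) addressed this with CFR-BR, which trains an abstracted player against an unabstracted opponent. In its sampled form, the opponent runs counterfactual regret minimization (Zinkevich et al. 2008) in a trunk of the game and best responds in one sampled subgame. The resulting bound on the number of iterations is quadratic in the combined size of the abstraction and the trunk. Moreover, the trunk must be stored and each sampled subgame must be traversed. Shrinking one enlarges the other, so the cost grows with the deck wherever the split is placed.

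Later game solvers have better guarantees but share this difficulty. Sampling methods now have logarithmic dependence on the failure probability (Farina, Kroer, and Sandholm 2020) and linear dependence on the number of sequences (Fiegel et al. 2023), but that number includes the opponent's sequences. First-order methods need $O(1/\epsilon)$ iterations (Hoda et al. 2010; Fan, Kroer, and Farina 2024), and about $\epsilon^{-2/3}$ suffice in matrix games (Karmarkar, O'Carroll, and Sidford 2026), but each iteration visits the whole game.

Stochastic optimization offers bounds that ignore the number of chance outcomes. With $r$ stages of chance, a sampled scenario tree needs on the order of $\epsilon^{-2r}$ samples (Shapiro 2006). Biased gradient descent needs $\epsilon^{-4}$ for two nonsmooth stages (Hu et al. 2020). The closest work is that of Şen, Hu, and Kuhn (2026), who estimate nested objectives uniformly from about $\epsilon^{-2}$ samples. Their estimate need not be convex, and their efficient algorithm requires smoothness, which best response values lack. One could pass such estimates to a derivative-free optimizer. That approach has a cost of about $n^3/\epsilon^2$ (Lattimore and György 2023), recently brought below cubic (arXiv:2612.49284). No general method that sees only independent noisy values can go below $n^2/\epsilon^2$ (Shamir 2013).

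In this paper we give a polynomial-time algorithm that, for every fixed $r$, uses

$$\tilde O\!\left(\frac{n}{\epsilon^2}\,\min\{\sqrt n,\ \epsilon^{-2/5}\}\right)$$

samples. It keeps the $1/\sqrt T$ rate of CFR-BR and lowers the exponent of the abstraction size from $2$ to $3/2$. It neither stores a trunk nor enumerates the deals of a subgame. Its opponent is simulated on demand, and resolves a close decision only as precisely as the learner can use. The learner recovers the resulting loss through convex terms that record where the opponent would change her mind.

## Background

**Extensive-Form Games.** We consider finite two-player zero-sum games with perfect recall, with player 2's utility scaled to $[0,1]$. Player 1 is restricted to a perfect recall abstraction with $n$ sequences. His sequence-form strategies make up a polytope $X\subseteq[0,1]^n$, the intersection of an affine space with the nonnegative orthant (von Stengel 1996). We work within the affine hull of $X$.

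Let $F(x)$ be player 2's unabstracted best response value against $x$. It differs from the exploitability of $x$ by a constant. Fix a minimizer $x^*$ of $F$ over $X$. A strategy $x$ is **$\epsilon$-optimal** if $F(x)\le F(x^*)+\epsilon$.

**Definition 1** *A game has $r$ **signals** and **skeleton size** $B\ge2$ if some of its chance events can be grouped into variables $\xi_1,\dots,\xi_r$ with the following properties.*

1. *The joint distribution of the signals does not depend on play.*
2. *Player 2 acts in rounds $0,\dots,r-1$. Her information in round $k$ consists of $\xi_1,\dots,\xi_k$ and a node of a fixed tree, the **skeleton**, which records her own decisions and her other observations.*
3. *The skeleton has at most $B$ nodes, as does the game tree that remains when all signals are fixed.*

We pad the skeleton so that every path passes through every round. Signals may be correlated, and player 1 may see any of them at any time. In Texas hold'em the skeleton is the betting tree. The signals are player 2's cards, the flop, the turn, the river, and finally player 1's cards.

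A **draw** samples $\xi_{k+1}$ given $\xi_1,\dots,\xi_k$. Once all signals are drawn, an algorithm may traverse the remaining tree. This yields a nonnegative linear function of $x$ at each skeleton leaf. Player 2's utility is the sum of these functions over the leaves consistent with her decisions.

A **plan** $y$ for round $k$ chooses an action at each of that round's decision nodes in the skeleton. There are at most $2^B$ sequences of plans. A **state** $s$ in round $k$ consists of $\xi_1,\dots,\xi_k$ and the earlier plans. Choosing a plan and making a draw leads to a **successor** $s'$.

At a terminal state ($k=r$), let $V(x;s)$ be player 2's utility, which is linear in $x$. At other states, let

$$Q(x;s,y)=\mathbb E[V(x;s')\mid s,y],\qquad V(x;s)=\max_y Q(x;s,y).$$

These functions are convex in $x$ and take values in $[0,1]$ on $X$. At the root $s_0$ we have $V(\cdot\,;s_0)=F$. A plan is **$\delta$-optimal against $x$** if $Q(x;s,y)\ge V(x;s)-\delta$.

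**CFR-BR.** The guarantee we improve is the following. Here $\mathcal I_1$ is the set of abstract information sets, $\tilde{\mathcal I}_2$ is the trunk, and $|A|$ bounds the number of actions.

**Theorem 1** *(Johanson et al. 2012, Theorem 6) With probability $1-p$, the average strategy after $T$ iterations of hybrid CFR-BR is $\epsilon$-optimal for*
$$\epsilon=\left(1+\frac2{\sqrt p}\right)\frac{(|\mathcal I_1|+|\tilde{\mathcal I}_2|)\sqrt{|A|}}{\sqrt T}.$$

**Conventions.** Throughout, $r$ is fixed, $\epsilon\in(0,1)$, and constants depend only on $r$. Time and memory count operations on real numbers and signals. Let $N$ be the larger of $nB/\epsilon$ and a sufficiently large constant, and put $\Lambda=\lceil\ln^2N\rceil$ and $\lambda=B\Lambda$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le\lambda^{O(1)}b$.

An event holds **with overwhelming probability** (w.o.p.) if it fails with probability $N^{O(1)}e^{-\Omega(\Lambda)}$. Every random function we construct is bounded on $X$ by $N^{O(1)}$, whatever the random outcomes. Such failures therefore change expectations by $N^{-\omega(1)}$. We omit these errors, since the accuracy terms in our bounds absorb them.

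We also use Bernstein's inequality in Euclidean space (Pinelis 1994). Suppose $N^{O(1)}$ independent vectors each have norm at most $b$ w.o.p., and their second moments sum to at most $v$. Then their sum is w.o.p. within $\tilde O(b+\sqrt v)$ of its mean.

**Log-Concave Distributions.** Our learner maintains a log-concave distribution over $X$. Affine images of such distributions are log-concave.

**Theorem 2** *(Lovász and Vempala 2006; 2007)*

*(a) A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$. It is at least its mean with probability at least $1/e$, and deviates from its mean by $u\sigma$ or more with probability at most $e^{1-u}$.*

*(b) Suppose a convex body of dimension at most $n$ has a membership oracle, has diameter at most $n$, and contains a known ball of radius $1/n$. Let $U$ be convex with $|U|\le N^{O(1)}$ on the body. Then the density proportional to $e^{-U}$ can be sampled to total variation $e^{-\Lambda}$ with $(n\Lambda)^{O(1)}$ operations and oracle calls.*

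The polytope $X$ meets these conditions, because it has an easily computed point with every coordinate at least $1/n$.

**Estimating Values.** Randomized multilevel Monte Carlo (Giles 2008; Rhee and Glynn 2015) was applied to repeatedly nested expectations by Syed and Wang (2023). The next result is essentially the truncated version of Şen, Hu, and Kuhn (2026). We prove it in our notation.

**Theorem 3** *Let $s$ be a state and $\delta\ge N^{-O(1)}$. With $\tilde O(\delta^{-2})$ expected draws, one can w.o.p. find a $\delta$-optimal plan against a given $x\in X$. At the same cost, one can w.o.p. estimate $\mathbb E_xV(x;s)$ to within $\delta$, for any distribution on $X$ that can be sampled.*

**Proof.** Let $v_k$ be the vector of best response values at the skeleton nodes that begin round $k$, given $\xi_1,\dots,\xi_k$. Let $v_r$ be the vector of leaf values. Then $v_k=\Phi_k(q_k)$, where $q_k=\mathbb E[v_{k+1}\mid\xi_1,\dots,\xi_k]$ and $\Phi_k$ maximizes at decision nodes and sums at observation nodes. The map $\Phi_k$ fixes $0$. It is 1-Lipschitz in $\ell_1$, and hence $\sqrt B$-Lipschitz in $\ell_2$.

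Set $\hat v_r=v_r$. To form $\hat v_k$, choose $i\in\{0,\dots,i^*\}$ with probability $p_i=2^{-i-1}$, except that $p_{i^*}=2^{-i^*}$. Make $2^i$ draws and form $\hat v_{k+1}$ independently after each. Let $m_l$ be the mean of the first $2^l$ results, with $m_{-1}=0$, and return
$$\hat v_k=\frac{\Phi_k(m_i)-\Phi_k(m_{i-1})}{p_i}.$$

We have $\mathbb E\|m_i-m_{i-1}\|_2^2\le2^{-i}\,\mathbb E\|\hat v_{k+1}\|_2^2$. Each round therefore multiplies the second moment by at most $2B(i^*+1)$, and it multiplies the expected cost by $O(i^*)$.

Also $\mathbb E\hat v_k=\mathbb E\Phi_k(m_{i^*})$. The worst-case biases thus satisfy $b_k\le\sqrt B\,b_{k+1}+\tilde O(2^{-i^*/2})$. A suitable $i^*=O(\ln N)$ makes every bias at most $\delta/(4B)$.

A median of $\Lambda$ means now estimates each coordinate of $q_k$ or $v_k$ to within $\delta/(2B)$. If $x$ is random, each copy uses a fresh $x$. Finally, $Q$ and $V$ are sums of at most $B$ such coordinates, and a pass through the skeleton finds the plan with the best estimate. □

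## EW-SR

Our algorithm trains exponential weights against a simulated response, and we call it **EW-SR**. We build it in three steps. First, we define an opponent whose utility, as a function of $x$, can be estimated from $\tilde O(1)$ draws. Second, we construct a convex bonus that pays for her mistakes. Third, we give both to the learner.

The first two steps concern a single iteration. The learner holds a log-concave distribution $\rho$ on $X$ with mean $\mu$, together with estimates $\bar x\in X$ of its mean and $\Sigma$ of its covariance. For an affine function $a$, define

$$\sigma(a)^2=\nabla a^{\top}\Sigma\,\nabla a,\qquad \|a\|^2=a(\bar x)^2+\sigma(a)^2 .$$

We assume that for some $\zeta\le1/64$ and every affine $a$,

$$\tfrac12\mathrm{Var}_\rho(a)\le\sigma(a)^2\le2\,\mathrm{Var}_\rho(a),\qquad |a(\bar x)-a(\mu)|\le\zeta\,\sigma(a).\tag{1}$$

The density bound in Theorem 2(a) gives $\mathbb E_\rho|a|\ge\sigma(a)/6$. Together with $\mathbb E_\rho|a|\ge|a(\mu)|$, this yields

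$$\mathbb E_\rho|a|\ge\|a\|/8.\tag{2}$$

**Training against a Simulated Response.** We measure curvature with a random displacement. Let $\beta=4^{-r}/512$ and $\theta=\beta/\lambda^2$. A **probe** is
$$d=\theta\,u\,\Sigma^{1/2}z,$$
where $u$ is exponential with mean 1 and $z$ is an independent standard Gaussian vector. We reset $d$ to $0$ unless both $\bar x\pm2d$ lie in $X$. Thus $d$ is symmetric.

For any fixed family of at most $N2^B$ affine functions, the tails of $u$ and $z$ give, w.o.p.,

$$|a(\bar x+d)-a(\bar x)|\le\beta\,\sigma(a)\quad\text{for every $a$ in the family.}\tag{3}$$

This also holds before the reset. Each coordinate function $a$ is nonnegative on $X$, so (1) and (2) give $a(\bar x)\ge\sigma(a)/10$. Hence w.o.p. no reset occurs. Using symmetry, it follows that for all affine $a$,
$$\sigma(a)\lesssim\mathbb E_d|a(\bar x+d)-a(\bar x)|,\qquad \|a\|\lesssim\mathbb E_d|a(\bar x+d)|.$$

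The **curvature** of a state is
$$J(s)=\mathbb E_dV(\bar x+d;s)-V(\bar x;s)\in[0,1],$$
and we write $J=J(s_0)$. Since $Q\le V$,

$$\mathbb E[J(s')\mid s,y]\le J(s)+V(\bar x;s)-Q(\bar x;s,y).\tag{4}$$

If affine functions $a$ and $a'$ lie below $V=V(\cdot\,;s)$ on $X$, then $|a-a'|\le(V-a)+(V-a')$. Averaging over $\bar x+d$ gives

$$\|a-a'\|\lesssim J(s)+(V-a)(\bar x)+(V-a')(\bar x).\tag{5}$$

Fix an integer $j=O(\ln N)$ and a number $M\ge1$. We define the **level** $\ell$ of a quantity $Y\in[0,6M]$ by sequential tests. For $i=0,\dots,j-1$, estimate $Y$ afresh to within $2^{-i}$, and stop with $\ell=i$ if the estimate exceeds $(M+1)2^{-i}$. If no test stops, set $\ell=j$. Then w.o.p.

$$2^{-\ell}\le2^{-j}+Y/M,\qquad Y\le6M\,2^{-\ell}.\tag{6}$$

For the quantities we use, Theorem 3 performs the tests up to $i$ with $\tilde O(4^i)$ draws.

**Definition 2** *The **simulated response** with budget $h\in\{0,\dots,j\}$ acts at $s$ as follows.*

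1. *Choose $i_0\in\{1,\dots,h\}$ with probability $2^{i_0-h-1}$, and otherwise set $i_0=0$.*
2. *Compute the level $\ell$ of $J(s)$, and let $i=\min\{i_0,\ell\}$.*
3. *Use Theorem 3 to play a $2^{-i}$-optimal plan against $\bar x$, and continue with budget $i$.*

The first step plays coarse plans with probability inversely proportional to their error, in the spirit of Abe and Long (1999).

Let $L_h(s)$ be this opponent's expected utility from $s$. It is an affine function of $x$, and it lies below $V(\cdot\,;s)$ on $X$. Write $L_h(s,y)=\mathbb E[L_h(s')\mid s,y]$ and $K=(2\Lambda+3)^r$.

**Theorem 4** *At every state,* $V(\bar x;s)-L_h(s)(\bar x)\le K\,(2^{-h}+J(s)/M)$.

**Proof.** Follow the response from $s$. Let $w_k$ be the expectation of $2^{-\text{budget}}+J(\text{state})/M$ after $k$ steps. Since $\mathbb E2^{-i_0}=(1+h/2)2^{-h}$, inequality (6) bounds the expected error of the next plan by $(j+1)w_k$. By (4), $w_{k+1}\le(2j+3)w_k$. The loss at $\bar x$ is the sum of the expected errors, which is at most $(2j+3)^rw_0$. □

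Running this opponent can take $4^h$ draws, so we estimate $L_h$ without running her. At a terminal state, let $G_h(s)=V(\cdot\,;s)$.

At any other state, define $\hat A_i$ as follows. Compute a $2^{-i}$-optimal plan against $\bar x$, draw $4^i$ successors, and average independent copies of $G_i$ at those successors. Set $\hat A_{-1}=0$. Choose an integer $g\ge0$ with $\Pr(g\ge i)=4^{-i}$, and return

$$G_h(s)=\mathbf 1[g\le\min\{h,\ell\}]\cdot\tfrac43\,4^g\,P_h(g)\,(\hat A_g-\hat A_{g-1}).$$

Here $P_h(i)=\Pr(i_0\ge i)$, and $\ell$ is the level of $J(s)$. We run only the tests needed to evaluate the indicator, and form the two averages only if it equals 1.

**Theorem 5** *The function $G_h(s)$ has mean $L_h(s)$ and takes $\tilde O(1)$ expected draws. Moreover:*

*(a) $\mathbb E\|G_h(s)\|^2\lesssim M^2$, and w.o.p. $\|G_h(s)\|\lesssim M2^h$.*

*(b) Suppose that $M\lesssim1$ and that*
$$|a(x^*)|\le100\,n\Lambda\,\|a\|\quad\text{for all affine }a.\tag{7}$$
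*Let $H=\min\{n,2^j\}$ and $D_h(s)=V(x^*;s)-L_h(s)(x^*)$. Then*
$$\mathbb E\,G_h(s)(x^*)^2\lesssim H\,(1+2^hD_h(s)).$$

**Proof.** We use backward induction on the round. The claims are immediate at terminal states.

Let $A_i=L_i(s,y)$ be the mean of $\hat A_i$ given its plan $y$, and let $A_{-1}=0$. Summation by parts gives
$$\mathbb EG_h(s)=\sum_{i\le h}\Pr(\min\{i_0,\ell\}\ge i)\,\mathbb E(A_i-A_{i-1})=L_h(s).$$
The case $g=i\le h$ has probability at most $4^{-i}$ and costs $\tilde O(4^i)$ draws. This proves the cost bound.

By (6), we need only consider indices $i$ with $J(s)\le6M2^{-i}$. For such $i\ge1$, Theorem 4 and (4) show that w.o.p. both $A_i(\bar x)$ and $A_{i-1}(\bar x)$ are within $\tilde O(2^{-i})$ of $V(\bar x;s)$. Then (5) gives

$$\|A_i-A_{i-1}\|\lesssim M2^{-i}.\tag{8}$$

This also holds for $i=0$, since $A_0$ takes values in $[0,1]$.

(a) By induction, $\mathbb E\|\hat A_i-A_i\|^2\lesssim M^24^{-i}$. By Bernstein's inequality, $\|\hat A_i-A_i\|\lesssim M2^{-i}$ w.o.p. Combining these with (8), the case $g=i$ gives a function of norm $\tilde O(M2^i)$ and contributes $\tilde O(M^2)$ to the second moment.

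(b) Let $\bar D_i=V(x^*;s)-\mathbb EA_i(x^*)$. For $i\ge1$, we bound $|(A_i-A_{i-1})(x^*)|$ in two ways.

- It is at most 1, and it is $\tilde O(n2^{-i})$ by (7) and (8). Hence it is $\tilde O(H2^{-i})$.
- It is at most $(V-A_i)(x^*)+(V-A_{i-1})(x^*)$, whose mean is $\bar D_i+\bar D_{i-1}$.

Its second moment is therefore $\tilde O(H2^{-i}(\bar D_i+\bar D_{i-1}))$.

The successors used in $\hat A_i$ satisfy $\mathbb ED_i(s')\le\bar D_i$. By induction,
$$\mathbb E(\hat A_i-A_i)(x^*)^2\lesssim4^{-i}H(1+2^i\bar D_i).$$
The index $i=0$ contributes $\tilde O(H)$. Since $\Pr(\ell\ge i)$ decreases in $i$, summing over $g$ gives
$$\mathbb E\,G_h(s)(x^*)^2\lesssim H\Big(1+\sum_{i\le h}\Pr(\ell\ge i)\,2^i\bar D_i\Big).$$
The response uses index $i$ with probability at least $2^{i-h-1}\Pr(\ell\ge i)$, and every $\bar D_i$ is nonnegative. The sum is thus at most $2^{h+1}D_h(s)$. □

**Paying for Curvature.** Theorems 4 and 5(a) trade a loss of $KJ/M$ against a variance of $M^2$. We now show that curvature can also be turned into progress for the learner. Convex bandit algorithms offset smoothing error with curvature in a related way (Bubeck, Lee, and Eldan 2017; Lattimore and György 2023). Here we obtain it by letting player 2 take the better of two continuations.

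Fix $M=20\,r2^r\Lambda K$ and write $\tau=2^{-j}$. We drop the subscript $j$ from $L_j$, $G_j$ and $D_j$. Draw one probe $d$, let $x'=\bar x+d$, and define

$$Z(s)=\Lambda V(x'+d/\Lambda;s)-(\Lambda+1)V(x';s)+V(\bar x;s),\qquad Y(s)=J(s)+Z(s).$$

Convexity gives $Z\ge0$, and clearly $Y\le6M$.

The **bonus** $R(s)$ is zero at terminal states. At any other state, let $\ell$ be the level of $Y(s)$. With probability $1-4^{-\ell}$, set $R(s)=0$. We implement this by choosing $g$ as before and testing only whether $\ell\le g$.

Otherwise, compute a $2^{-\ell}$-optimal plan $y$ against $x'$, draw $4^\ell$ successors $s'_l$, and set

$$R(s)=\chi\,2^{\ell+j}\Big(\frac{\hat a}2+\frac{|\hat a|}8\Big)+\frac14\sum_{l}R(s'_l).$$

The recursive calls share $d$ and are otherwise independent. The coin $\chi\in\{0,1\}$ has mean $2^{\ell-j}$. The affine function $\hat a$ is an unbiased estimate of
$$a=L(s,y)-L(s),$$
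and is computed only if $\chi=1$. It averages $\lambda^{C_1}H2^{\ell+j}$ copies of $G(s')-G(s)$, each with a fresh successor $s'$, where $C_1$ is a sufficiently large constant.

The bonus is convex, because it has the form $a_0+\sum_{l\ge1}|a_l|$ with every $a_l$ affine. We call $m=\sum_{l\ge0}\|a_l\|$ the **mass** of such an expression.

**Theorem 6** *The bonus $R=R(s_0)$ takes $\tilde O(H)$ expected draws and has $\tilde O(\tau(\tau+J))$ absolute-value terms in expectation. Its mass satisfies $m(R)\lesssim1/\tau$ w.o.p., and $\mathbb E\,m(R)^2\lesssim1+J/\tau$. If (7) holds, then with $S=2rK\tau+J/9$,*

$$\mathbb E\,R(x^*)\le D(s_0)+S,\qquad \mathbb E\,\mathbb E_\rho R\ge3J-7S.$$

**Proof.** Consider the path $s_0,\dots,s_r$ obtained by always computing the plan against $x'$ and drawing one successor. Let $\ell_k$, $y_k$, $a_k$ and $\hat a_k$ be the quantities at $s_k$, and let $\delta_k=2^{-\ell_k}$. The weights in $R$ cancel the sampling probabilities, so

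$$\mathbb ER=\sum_{k<r}4^{-k}\,\mathbb E\Big[\frac{a_k}2+\frac{|\hat a_k|}8\Big].\tag{9}$$

For the same reason, $\mathbb E\,m(R)\le\sum_k\mathbb E\|\hat a_k\|$, and the expected number of absolute-value terms is $\tau\sum_k\mathbb E\delta_k$. At each state, $\hat a$ is computed with probability $2^{-\ell-j}$, so its expected cost is $\tilde O(H)$. Tests and plans cost $\tilde O(1)$ in expectation, and the expected number of recursive calls is one. This proves the cost bound.

*Errors along the path.* Since $y_k$ is $\delta_k$-optimal against $x'$,

$$\mathbb E[Z(s_{k+1})\mid s_k,y_k,d]+V(\bar x;s_k)-Q(\bar x;s_k,y_k)\le Z(s_k)+2\Lambda\delta_k.\tag{10}$$

Adding (4) and then applying (6) gives

$$\mathbb E[Y(s_{k+1})\mid s_k,y_k,d]\le Y(s_k)+2\Lambda\delta_k\le2Y(s_k)+2\Lambda\tau.\tag{11}$$

To bound $\mathbb EY(s_0)$, extend $F$ to the affine hull of $X$ as a maximum of linear functions, and put
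$$\phi(u)=\mathbb E_zF(\bar x+\theta u\Sigma^{1/2}z)-F(\bar x).$$
Then $0\le\phi(u)\le N^{O(1)}u$. On $[0,\Lambda]$, the density of $(1+1/\Lambda)u$ is at most $e$ times that of $u$, and the remaining tail is negligible. So $\mathbb EF(x'+d/\Lambda)-F(\bar x)\le eJ$, which gives $\mathbb EY(s_0)\le2\Lambda J$.

By (11), $\mathbb EY(s_k)\le2^{r+1}\Lambda(J+\tau)$. Our choice of $M$ then gives

$$\sum_{k<r}K\big(\tau+\mathbb EY(s_k)/M\big)\le S.\tag{12}$$

By (6), it follows that $\sum_k\mathbb E\delta_k\le S$, which proves the bound on the number of terms. Also $a_k(\bar x)\le V(\bar x;s_k)-L(s_k)(\bar x)$, so Theorem 4 gives $\sum_k\mathbb E(a_k(\bar x))_+\le S$.

*Mass.* By (6), $Y(s_k)\lesssim\delta_k$. Inequalities (10) and (4), together with Theorem 4, place both $L(s_k,y_k)(\bar x)$ and $L(s_k)(\bar x)$ within $\tilde O(\delta_k)$ of $V(\bar x;s_k)$. So $\|a_k\|\lesssim\delta_k$ by (5). Theorem 5(a) and Bernstein's inequality then give $\|\hat a_k\|\lesssim\delta_k$ w.o.p. Each term of $R$ therefore has mass $\tilde O(1/\tau)$.

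Starting the path at any state $s$ and using (11) shows that $\mathbb E[m(R(s))\mid d]\lesssim\tau+Y(s)$. The $4^\ell$ recursive calls at a state thus have total expected mass $\tilde O(4^\ell2^{-\ell})$, which is $\tilde O(1/\tau)$. Backward induction with Bernstein's inequality gives $m(R)\lesssim1/\tau$ w.o.p. Since $\mathbb E\,m(R)\lesssim\tau+J$, the second moment bound follows.

*Value at $x^*$.* Fix a state, level and plan. Let $D=D(s)$ and $D'=V(x^*;s)-L(s,y)(x^*)$. Both are nonnegative. Moreover, $a(x^*)=D-D'$ and $\mathbb ED(s')\le D'$. For sufficiently large $C_1$, Theorem 5(b) gives
$$\mathbb E|\hat a(x^*)-a(x^*)|\le\sqrt{2^{-\ell}(\tau+D+D')}\le2^{-\ell}+D+D'.$$
Consequently,
$$\mathbb E\Big[\frac{\hat a(x^*)}2+\frac{|\hat a(x^*)|}8+\frac{D(s')}4\Big]\le\frac{D-D'}2+\frac{D+D'}4+\frac{2^{-\ell}}8+\frac{D'}4\le D+2^{-\ell}.$$
Backward induction yields $\mathbb ER(x^*)\le D(s_0)+\sum_k\mathbb E\delta_k\le D(s_0)+S$.

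*Value under $\rho$.* Given $d$, the expectations of the $a_k$ telescope, as in the performance difference lemma of Kakade and Langford (2002). The plans are $\delta_k$-optimal against $x'$, and $\mathbb Ex'=\bar x$. Therefore
$$\sum_k\mathbb Ea_k(x')=\mathbb EV(x';s_r)-L(s_0)(\bar x)\ge\mathbb EF(x')-S-F(\bar x)=J-S.$$

The signals on the path are independent of $d$. Given those signals, each $a_k$ is one of at most $2^B$ functions that do not depend on $d$. So (3) applies, and w.o.p. $a_k(x')\le a_k(\bar x)+\beta\|a_k\|$.

Let $W=\sum_k\mathbb E\|a_k\|$. Using the bound on positive parts that follows (12), we obtain
$$0\le\sum_k\mathbb E\big(-a_k(\bar x)\big)_+\le\beta W+2S-J.\tag{13}$$

By Jensen's inequality, (1) and (2), the bracket in (9) has $\rho$-mean at least $a_k(\bar x)/2+\|a_k\|/128$ after averaging over $\hat a_k$. Since $4^{-r}/128=4\beta$, applying (13) twice gives
$$\mathbb E\,\mathbb E_\rho R\ge4\beta W-\tfrac12(\beta W+2S)\ge3\beta W-S\ge3J-7S.\qquad\square$$

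**EW-SR with Two Responses.** The bonus is expensive, so we compute it rarely and at a coarser accuracy. Let $\omega$ be the largest power of two that is at most $\min\{n^{1/4},\epsilon^{-1/5}\}$. Let $\delta$ be the largest power of two that is at most $\epsilon/(1000rK)$. We use two opponents.

- The **coarse** response has $2^{-j}=\tau=\omega\delta$ and the value of $M$ fixed above. At the root it provides $L$, $G$ and $R$. Note that $H\lesssim\omega^4$.
- The **fine** response has $\delta$ in place of $\tau$ and $\omega M$ in place of $M$. At the root, with its full budget, it provides $L^{\rm f}$ and $G^{\rm f}$.

For a sufficiently large constant $C_2$, chosen after $C_1$, set
$$\zeta=\frac1{\omega\lambda^{C_2}},\qquad\eta=\frac{\delta}{\omega^2\lambda^{C_2}},\qquad T=\Big\lceil\frac{40(n\Lambda+1)}{\eta\epsilon}\Big\rceil.$$

The learner uses continuous exponential weights and plays the mean (see Hazan, Agarwal, and Kale 2007). Iteration $t$ of EW-SR is as follows.

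1. Let $\rho_t\propto\exp(-\sum_{t'<t}f_{t'})$ on $X$. Compute $\bar x_t$ and $\Sigma_t$ from $(n\lambda)^{O(1)}$ samples of $\rho_t$. By Theorem 2, this ensures (1) w.o.p. It requires no draws.
2. With probability $\omega^{-4}$, set $f_t=\eta\,(G^{\rm f}+\omega^3(G+R))$. Otherwise set $f_t=\eta\,G^{\rm f}$.

The output is the average of $\bar x_1,\dots,\bar x_T$.

**Theorem 7** *Consider a game with a fixed number of signals and a perfect recall abstraction with $n$ sequences. With probability at least $2/3$, EW-SR returns an $\epsilon$-optimal abstract strategy. Its number of iterations and its expected number of draws are both*
$$\tilde O\!\left(\frac n{\epsilon^2}\min\{\sqrt n,\ \epsilon^{-2/5}\}\right).$$
*It can be implemented in expected time $\tilde O(n^{O(1)}/\epsilon^2)$ and memory $\tilde O(n^{O(1)})$. Success probability $1-p$ costs an additional factor of $O(\ln^2(2/p))$.*

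**Proof.** Measure densities relative to the uniform distribution on $X$. The sum of the losses is convex and varies by less than $e^\Lambda$ on $X$. For any $x\in X$, the density on $x+e^{-\Lambda}(X-x)$ is therefore at least $\rho_t(x)/e$. It follows that $\rho_t\le\bar\rho=e^{n\Lambda+1}$. Define
$$\Psi_t=\ln\frac{\bar\rho}{\rho_t(x^*)}\ge0,\qquad\text{so that}\qquad\Psi_1=n\Lambda+1.$$
Let $\nu$ be the first $t\le T$ with $\Psi_t>20\Psi_1$, or $T+1$ if there is none.

*Condition (7) holds for $t<\nu$.* Let $a$ be affine with mean 0 and variance 1 under $\rho_t$, and suppose $a(x^*)=u>0$. The map $x\mapsto(x+x^*)/2$ sends $\{a\ge0\}$ into $\{a\ge u/2\}$. By log-concavity, the density at the image of $x$ is at least
$$\sqrt{\rho_t(x)\rho_t(x^*)}\ge\rho_t(x)\,e^{-\Psi_t/2}.$$
Theorem 2(a) gives $e^{1-u/2}\ge2^{-n}e^{-1-\Psi_t/2}$, so $u\le2n+\Psi_t+4$. With (1), this implies (7).

*One iteration.* Fix $t<\nu$ and condition on the past, $\bar x_t$ and $\Sigma_t$. Let $\gamma=F(\bar x_t)-F(x^*)$, and drop the subscript $t$ where it is clear.

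By Theorem 2(a) and the triangle inequality, $f$ has subexponential norm $O(m(f))$ under $\rho$. Whenever $m(f)$ is below a small constant, we therefore have

$$\Psi_{t+1}-\Psi_t=f(x^*)+\ln\mathbb E_\rho e^{-f}\le f(x^*)-\mathbb E_\rho f+O(m(f)^2).\tag{14}$$

Theorems 5(a) and 6 give $m(f)\lesssim\eta\omega^2/\delta$ w.o.p., and $\mathbb E\,m(f)^2\lesssim\eta^2\omega^2(1+J/\tau)$. The hidden factors do not depend on $C_2$. For large $C_2$, inequality (14) thus holds w.o.p., and its last term has mean at most $\eta(\delta+J/\omega)/4$.

For the fine response, Theorem 4 and (1) give
$$L^{\rm f}(\mu)-L^{\rm f}(x^*)\ge\gamma-K\delta-\frac J{2\omega}-\zeta\,\sigma(L^{\rm f}).$$
For the coarse response, $L(\bar x)\ge F(\bar x)-S$ and $L(x^*)+D(s_0)=F(x^*)$. Theorem 6 then gives
$$\mathbb E\big[\mathbb E_\rho(G+R)-(G+R)(x^*)\big]\ge3J-9S-\zeta\,\sigma(L)=2J-18rK\tau-\zeta\,\sigma(L).$$

To control the terms in $\zeta$, let $a\le F$ be affine. Since $F\ge F(x^*)$ on $X$,
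$$(F-a)(\bar x+d)\ge\big(a(\bar x)-a(\bar x+d)\big)_+-\gamma.$$
Averaging over $d$ gives $\sigma(a)\lesssim\gamma+J+(F-a)(\bar x)$. By Theorem 4, both $\sigma(L^{\rm f})$ and $\sigma(L)$ are $\tilde O(\gamma+J+\tau)$. For large $C_2$, the two terms in $\zeta$ total at most $\gamma/2+J/(4\omega)+\delta$.

The coarse part of $f$ has expected weight $\eta/\omega$, and $22rK\delta\le\epsilon/40$. Combining these bounds,

$$\mathbb E[\Psi_{t+1}-\Psi_t]\le-\eta\Big(\frac\gamma2+\frac J\omega-\frac\epsilon{40}\Big).\tag{15}$$

*Convergence.* Summing (15) over $t<\nu$ gives

$$\mathbb E\Psi_\nu+\eta\,\mathbb E\sum_{t<\nu}\Big(\frac{\gamma_t}2+\frac{J_t}\omega\Big)\le\Psi_1+\frac{T\eta\epsilon}{40}\le\frac{T\eta\epsilon}{20}\le3\Psi_1.\tag{16}$$

By Markov's inequality, $\Pr(\nu\le T)\le3/20$ and $\Pr(\sum_{t<\nu}\gamma_t>T\epsilon)\le1/10$. If neither event occurs, the output is $\epsilon$-optimal by convexity of $F$.

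*Cost.* Each iteration takes $\tilde O(1+H/\omega^4)=\tilde O(1)$ expected draws, and $T\lesssim n\omega^2/\epsilon^2$. This is the claimed bound.

The affine parts of the losses are stored as a single sum. By Theorem 6, the expected number of absolute-value terms added in iteration $t$ is
$$\tilde O\big(\omega^{-4}\tau(\tau+J_t)\big)=\tilde O\big(\eta(\epsilon+J_t/\omega)\big).$$
By (16), the expected total before $\nu$ is $\tilde O(n)$. We abort if the count exceeds 20 times this bound. The total failure probability is then at most $3/10$.

Each sampling step now takes $(n\lambda)^{O(1)}$ time and memory. The estimators are evaluated depth first with running sums, using $(n\lambda)^{O(1)}$ memory and as many operations per draw. The time and memory bounds follow.

Finally, for success probability $1-p$, make $O(\ln(2/p))$ runs at accuracy $\epsilon/2$. Estimate $F$ at each output to within $\epsilon/4$, taking the median of $O(\ln(2/p))$ applications of Theorem 3, and return the output with the lowest estimate. □

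## Analysis

**Lower Bound.** A standard argument in the style of Assouad limits how much further the number of draws can fall.

**Theorem 8** *Let $\epsilon\le1/100$. Suppose an algorithm accesses the distribution of the signals only through draws, and returns an $\epsilon$-optimal strategy with probability $2/3$ in every game. Then it needs $\Omega(n/\epsilon^2)$ expected draws, even when $r=1$ and $B=O(1)$.*

**Proof.** Chance picks one of $k=\Theta(n)$ buckets uniformly and flips that bucket's coin. Each coin has bias $\frac12\pm\kappa$, where $\kappa=25\epsilon$ and the signs are independent and uniform. Player 1 sees the bucket, guesses the flip, and pays 1 if he is wrong. His excess loss is $2\kappa$ times his average probability of guessing the less likely side.

Suppose the expected number of draws is at most $m$. Stop the algorithm after $60m$ draws. It still succeeds with probability $0.65$, so its expected excess is at most $\epsilon+0.7\kappa<0.75\kappa$.

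Changing one sign changes the distribution of a draw by at most $16\kappa^2/k$ in relative entropy. If $60m\le k/(128\kappa^2)$, Pinsker's inequality bounds the total variation between the two samples by $1/4$. Each bucket is then guessed wrongly with probability at least $3/8$. The expected excess is at least $0.75\kappa$, a contradiction. □

Theorem 7 is therefore within a factor of $\tilde O(\min\{\sqrt n,\epsilon^{-2/5}\})$ of optimal. We do not know whether a polynomial-time algorithm can close this gap.

**Texas Hold'em.** Fix the betting rules and the size of the abstraction, and let the deck grow. The trunk or the subgames of CFR-BR grow with it, whereas the bounds of Theorem 7 do not change.

This improvement is asymptotic, and we report no experiments. The hidden polynomial in $B$ and $\ln N$ has a degree that grows with $r$, and memory is polynomial rather than linear in $n$. We therefore do not expect EW-SR, as stated, to outperform CFR-BR with a 52-card deck. Chance events that are not signals count toward $B$. As with Theorem 1, imperfect recall abstractions are not covered.

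## Conclusion

CFR-BR showed that an unabstracted opponent need not be stored in full. We have shown that when chance can be sampled in a fixed number of stages, she needs neither a stored trunk nor exactly solved subgames. EW-SR finds an $\epsilon$-optimal abstract strategy in polynomial time from $\tilde O(\min\{n^{3/2}/\epsilon^2,\ n/\epsilon^{12/5}\})$ draws, however many outcomes the signals have. The remaining questions are whether $n/\epsilon^2$ draws can be reached efficiently, and whether the memory can be made linear in the size of the abstraction.

## References

Abe, N., and Long, P. M. 1999. Associative reinforcement learning using linear probabilistic concepts. In *ICML*.

arXiv:2612.49284. Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. Preprint.

Bubeck, S.; Lee, Y. T.; and Eldan, R. 2017. Kernel-based methods for bandit convex optimization. In *STOC*.

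Fan, Z.; Kroer, C.; and Farina, G. 2024. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. In *NeurIPS*.

Farina, G.; Kroer, C.; and Sandholm, T. 2020. Stochastic regret minimization in extensive-form games. In *ICML*.

Fiegel, C.; Ménard, P.; Kozuno, T.; Munos, R.; Perchet, V.; and Valko, M. 2023. Adapting to game trees in zero-sum imperfect information games. In *ICML*.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56(3).

Hazan, E.; Agarwal, A.; and Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.

Hoda, S.; Gilpin, A.; Peña, J.; and Sandholm, T. 2010. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research* 35(2).

Hu, Y.; Zhang, S.; Chen, X.; and He, N. 2020. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. In *NeurIPS*.

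Johanson, M.; Bard, N.; Burch, N.; and Bowling, M. 2012. Finding optimal abstract strategies in extensive-form games. In *AAAI*.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

Karmarkar, I.; O'Carroll, L.; and Sidford, A. 2026. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Lattimore, T., and György, A. 2023. A second-order method for stochastic bandit convex optimisation. In *COLT*.

Lovász, L., and Vempala, S. 2006. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *FOCS*.

Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30(3).

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4).

Rhee, C.-H., and Glynn, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5).

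Şen, B.; Hu, Y.; and Kuhn, D. 2026. Multistage conditional compositional optimization. arXiv:2604.14075.

Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*.

Shapiro, A. 2006. On complexity of multistage stochastic programs. *Operations Research Letters* 34(1).

Syed, Y., and Wang, G. 2023. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*.

von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14(2).

Waugh, K.; Schnizlein, D.; Bowling, M.; and Szafron, D. 2009. Abstraction pathologies in extensive games. In *AAMAS*.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2008. Regret minimization in games with incomplete information. In *NIPS 20*.
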